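\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\negl}{\mathrm{negl}}

\title{The false-alarm rate of change detection for events over networks: a correction and a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Event streams over a network can be monitored by maximizing a Hawkes likelihood ratio over a sliding window. How long does such a detector run before a false alarm? The main theorem of Li, Xie, Farajtabar, Verma and Song gives an asymptotic formula for this average run length. We show that the theorem is false as stated, because its two sides respond differently to a change of time unit. We then prove the correct formula for the same sliding-window detector, with Poisson or Hawkes null and any fixed network. For window length $L$, threshold $x$ and $k$ unknown influence parameters, the average run length is asymptotic to $\Gamma(k/2)Le^x/(2\omega x^{k/2})$, where $\omega$ is an explicit solid angle. The proof reduces the maximized statistic to a single likelihood ratio by computing the volume of a level set.
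\end{abstract}

\section{Introduction}

Messages, failures and transactions reach the nodes of a network at irregular times, and a change in how they excite one another is often worth an alarm. Li et al.~\cite{li} detect such changes with a generalized likelihood ratio (GLR) for Hawkes processes. To set the threshold one needs the \emph{average run length} (ARL), the mean time to an alarm when nothing changes. Their Theorem~1 states its asymptotic value, supported by a derivation that they describe as informal.

A proof faces three difficulties: (\emph{i}) the maximizing parameter has no closed form; (\emph{ii}) overlapping windows make alarms arrive in clumps; and (\emph{iii}) the threshold is too high for a central limit theorem under the null to be of use.

{\bf Our contributions.} We set out to simplify the proof of that theorem. The statement cannot be proved, so we replace it.

(\emph{i}) We refute the stated asymptotics in all four settings of \cite{li} (Proposition~\ref{prop}).

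(\emph{ii}) We prove the correct asymptotics in all four settings (Theorem~\ref{thm}). The range of thresholds contains the regime $x/\sqrt L\to c'\in(0,\infty)$ of \cite{li}.

(\emph{iii}) We replace the main tools of \cite{li} by elementary ones. Fubini's theorem removes the maximization over the parameter. Optional stopping gives the rate of clumps. A summation turns that rate into the ARL. We need no localization theorem for random fields, Brownian limit, exponential limit law, mean-field approximation or covariance formula. The only distributional approximation we quote is a Berry--Esseen bound.

{\bf Related work.} The derivation in \cite{li} follows the change-of-measure method of \cite{yakir}, and we keep its separation of a global term from a local field. For independent normal data, the ARL of a GLR rule was obtained in \cite{sv}. The closest rigorous results are those of Chan and Lai on functions of Markov random walks \cite{cl03} and on asymptotically Gaussian fields \cite{cl06}. The latter assumes normal tail approximations that would have to be proved here. Later work on Hawkes networks treats CUSUM \cite{wang} and score statistics \cite{zhang}. We know of no earlier proof of sharp ARL asymptotics for the detector of \cite{li}.

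Several ideas below are borrowed. Blocks, double exceedances and the expected exponential of a maximum come from Pickands \cite{pickands}. Studying a maximum through the size of an excursion set is the viewpoint of \cite{aldous,berman}. The link between the maximum of a martingale and information divergence underlies Doob's $L\log L$ inequality; see \cite{harremoes}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:det} the detector. Section~\ref{sec:thr} states the results and Section~\ref{sec:sum} concludes. The proofs are in the appendices.

\section{Model and Formulation}\label{sec:model}

\subsection{Temporal point processes}

Fix $d$ nodes, base rates $\mu_i>0$, a decay rate $\beta>0$, and a set $\mathcal E$ of $k\ge1$ directed edges, with loops allowed. Let $N^i$ count the events at node $i$, and let $N=\sum_iN^i$. The process starts with an empty history. Define
\[
X^j_s=\int_{(-\infty,s]}\beta e^{-\beta(s-t)}\,dN^j_t,\qquad |X|=\sum_j|X^j|,\qquad \lambda_i(X)=\mu_i+(AX)_i .
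\]
Under the null law $\PP$, node $i$ has intensity $\lambda_i(X_{s-})$. A change replaces $A$ by $A+\theta$, where $\theta$ is supported on $\mathcal E$ and lies in a cone $\cC\subset\mathbb R^k$. There are two cases:
\begin{itemize}
\item[(P)] \emph{Poisson null:} $A=0$ and $\cC=[0,\infty)^k$.
\item[(H)] \emph{Hawkes null:} $A$ is positive on $\mathcal E$, zero elsewhere, and has spectral radius below one. Here $\cC=\mathbb R^k$.
\end{itemize}
Taking $d=1$ or $d>1$ gives the four settings of \cite{li}.

\subsection{Likelihood function}

Put $u_i(X)=(\theta X)_i/\lambda_i(X)$. For a time interval $\Delta$, let
\begin{equation}\label{Y}
Y_\theta(\Delta)=\sum_i\int_\Delta\big\{\log(1+u_i)\,dN^i_s-u_i\lambda_i\,ds\big\},
\end{equation}
with the integrands evaluated at $X_{s-}$. Let $\Q_{\Delta,\theta}$ be the law with influence matrix $A+\theta$ during $\Delta$ and $A$ at other times. By the likelihood formula for point processes \cite{bremaud}, $d\Q_{\Delta,\theta}/d\PP=e^{Y_\theta(\Delta)}$.

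The Fisher information $J$ per unit time defines the norm
\[
\|\theta\|^2=\theta^\top J\theta=\E_{\rm st}\sum_i\lambda_iu_i^2,
\]
where $\E_{\rm st}$ refers to the stationary null process. Appendix~\ref{app:loc} checks that $J$ is positive definite.

\section{Sequential change-point detection}\label{sec:det}

The detector discards events that precede its window. Let $X^\tau$ be the version of $X$ that uses only events after $\tau$. Let $\ell_{t,\tau,\theta}$ be (\ref{Y}) on $(\tau,t]$ with $X^\tau$ in place of $X$. This is the statistic of \cite{li}.\footnote{We refer to the arXiv text. Its expanded formula for the one-dimensional Poisson case omits the null log-likelihood. We follow its definition as a log-likelihood ratio, which agrees with its network formula.} The sliding-window rule is
\begin{equation}\label{T}
T=\inf\Big\{t\ge L:\ \sup_{\theta\in\Theta}\ell_{t,t-L,\theta}>x\Big\}.
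\end{equation}
Here $\Theta$ is any fixed set on which $A+\theta\ge0$ and whose closure contains all small $\theta\in\cC$. For example, the post-change parameters may range over $(0,1)^k$ or over all subcritical matrices on $\mathcal E$. By continuity we may take $\Theta$ closed.

\section{Theoretical threshold}\label{sec:thr}

Theorem~1 of \cite{li} asserts that, as $x\to\infty$ with $x/\sqrt L\to c'$,
\begin{equation}\label{old}
\E T\sim \mathsf F:=e^x\left[\int\nu\Big(\frac{2\xi}{\eta^2}\Big)\frac1{\sqrt{L\sigma^2}}\,\phi\Big(\frac{LI-x}{\sqrt{L\sigma^2}}\Big)\,d\alpha\right]^{-1}.
\end{equation}
The integral runs over the post-change parameters, $\phi$ is the standard normal density, and $\nu$ is a fixed bounded, positive, continuous function. Also $\xi=I-I_0$ and $\eta^2=\sigma^2+\sigma_0^2$. The quantities $I,I_0,\sigma^2,\sigma_0^2$ are listed in Table~I of \cite{li}. Each is free of $\beta$ and homogeneous of degree one in $\mu$.

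\begin{proposition}[Failure of the stated formula]\label{prop}
(a) In each of the four settings, (\ref{old}) cannot hold both for $(\mu,\beta,L)$ and for $(\mu/2,\beta/2,2L)$. This remains so if $T$ maximizes over all $\tau<t$.

(b) In case (P) with $d=1$ and $0<c'<\infty$, we have $\mathsf F\sim e^x\sqrt{2\mu Lx}/\nu(1)$.
\end{proposition}

For the corrected result, fix $\epsilon>0$ and let
\begin{equation}\label{regime}
L\to\infty,\qquad L^\epsilon\le x\le L^{1-\epsilon},\qquad r=\sqrt{2x/L}.
\end{equation}
False alarms come from parameters of norm close to $r$. The following lemma describes the likelihood ratio there.

\begin{lemma}[Mean and variance]\label{lem:mv}
Let $L$ be an integer, and let $m(\theta)$ be the mean of $Y_\theta(0,L]$ under $\Q_{(0,L],\theta}$. Under this law, uniformly for $\theta\in\cC$ with $r/2\le\|\theta\|\le2r$,
\[
2m(\theta)\ \sim\ \Var Y_\theta(0,L]\ \sim\ \frac{d}{ds}m(s\theta)\Big|_{s=1}\ \sim\ L\|\theta\|^2 .
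\]
\end{lemma}

\begin{theorem}[Average run length]\label{thm}
Let $\omega$ be the probability that a $\mathcal N(0,J^{-1})$ vector lies in $\cC$. In cases (P) and (H), under (\ref{regime}),
\begin{equation}\label{new}
\E T=\frac{\Gamma(k/2)}{2\omega}\,\frac{Le^x}{x^{k/2}}\,(1+o(1)).
\end{equation}
The same holds if $t-L$ is restricted to integers in (\ref{T}).
\end{theorem}

\begin{remark}[Evaluating the constant]
In case (H), $\omega=1$. In case (P), $\omega$ is a normal orthant probability, equal to $1/2$ when $k=1$. The moments of Poisson shot noise give (compare \cite{zhang})
\[
J_{ij,i'j'}=\mathbf 1_{i=i'}\big(\mu_j\mu_{j'}+\mathbf 1_{j=j'}\beta\mu_j/2\big)/\mu_i .
\]
\end{remark}

\begin{remark}[Size of the discrepancy]
For a one-dimensional Poisson null, Theorem~\ref{thm} and Proposition~\ref{prop}(b) give
\[
\frac{\E T}{\mathsf F}\to\frac{\nu(1)}{c'}\sqrt{\frac{\pi}{2\mu}} .
\]
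So (\ref{old}) has the right order in this case, but the right constant for only one value of $c'$. Neither a fixed conversion of units nor monitoring at integer times repairs it.
\end{remark}

\section{Summary}\label{sec:sum}

The ARL formula of \cite{li} is not an asymptotic equivalence, and (\ref{new}) replaces it for the sliding-window detector. We give no replacement for the rule that maximizes over all $\tau$, or for thresholds that grow more slowly than every power of $L$. Our results are asymptotic and do not assess numerical accuracy at moderate thresholds.

\begin{thebibliography}{99}
\bibitem{li} S. Li, Y. Xie, M. Farajtabar, A. Verma, and L. Song, ``Detecting changes in dynamic events over networks,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 3, pp. 346--359, 2017; arXiv:1603.08981.
\bibitem{yakir} B. Yakir, \emph{Extremes in Random Fields}. Wiley, 2013.
\bibitem{sv} D. Siegmund and E. S. Venkatraman, ``Using the generalized likelihood ratio statistic for sequential detection of a change-point,'' \emph{Ann. Statist.}, vol. 23, pp. 255--271, 1995.
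\bibitem{cl03} H. P. Chan and T. L. Lai, ``Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks,'' \emph{Ann. Appl. Probab.}, vol. 13, pp. 395--429, 2003.
\bibitem{cl06} H. P. Chan and T. L. Lai, ``Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices,'' \emph{Ann. Probab.}, vol. 34, pp. 80--121, 2006.
\bibitem{wang} H. Wang, L. Xie, Y. Xie, A. Cuozzo, and S. Mak, ``Sequential change-point detection for mutually exciting point processes over networks,'' arXiv:2102.05724.
\bibitem{zhang} R. Zhang, H. Wang, and Y. Xie, ``Online score statistics for detecting clustered change in network point processes,'' arXiv:2206.08453.
\bibitem{pickands} J. Pickands III, ``Upcrossing probabilities for stationary Gaussian processes,'' \emph{Trans. Amer. Math. Soc.}, vol. 145, pp. 51--73, 1969.
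\bibitem{aldous} D. Aldous, \emph{Probability Approximations via the Poisson Clumping Heuristic}. Springer, 1989.
\bibitem{berman} S. M. Berman, \emph{Sojourns and Extremes of Stochastic Processes}. Wadsworth, 1992.
\bibitem{harremoes} P. Harremo\"es, ``Some new maximal inequalities,'' \emph{Statist. Probab. Lett.}, vol. 78, pp. 2776--2780, 2008.
\bibitem{bremaud} P. Br\'emaud, \emph{Point Processes and Queues}. Springer, 1981.
\bibitem{ho} A. G. Hawkes and D. Oakes, ``A cluster process representation of a self-exciting process,'' \emph{J. Appl. Probab.}, vol. 11, pp. 493--503, 1974.
\bibitem{bm} P. Br\'emaud and L. Massouli\'e, ``Stability of nonlinear Hawkes processes,'' \emph{Ann. Probab.}, vol. 24, pp. 1563--1588, 1996.
\bibitem{cs} L. H. Y. Chen and Q.-M. Shao, ``Normal approximation under local dependence,'' \emph{Ann. Probab.}, vol. 32, pp. 1985--2028, 2004.
\end{thebibliography}

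\appendices

\section{Proofs of Proposition \ref{prop} and Theorem \ref{thm}}\label{app:main}

\subsection{Proof of Proposition \ref{prop}}

(a) Double all event times. The parameters $(\mu,\beta,L)$ become $(\mu/2,\beta/2,2L)$, and $x/\sqrt{2L}$ still converges. Every likelihood ratio is unchanged, so $T$ doubles. By homogeneity, $LI$, $L\sigma^2$ and $\xi/\eta^2$ are unchanged, and hence so is $\mathsf F$. Thus (\ref{old}) would give both $\E T/\mathsf F\to1$ and $2\E T/\mathsf F\to1$.

(b) With $\gamma=-\log(1-\alpha)$, the table in \cite{li} gives
\[
I=\frac{\mu(\gamma-\alpha)}{1-\alpha},\qquad \xi=\frac{\mu\alpha\gamma}{1-\alpha},\qquad \sigma^2=\frac{\mu\gamma^2}{(1-\alpha)^3},\qquad \sigma_0^2=\mu\gamma^2 .
\]
As $\alpha\to0$ we have $2I\sim\sigma^2\sim\mu\alpha^2$, $I'\sim\mu\alpha$ and $2\xi/\eta^2\to1$. On $\{x/2\le LI\le2x\}$, substitute $LI=x+z\sqrt{2x}$. By dominated convergence, this part of the integral is $(1+o(1))\nu(1)/\sqrt{2\mu Lx}$. On the rest of $(0,1/2]$ the integrand is $O(e^{-cx})$. On $[1/2,1)$ it is $O(L^{-1/2}e^{-cL(1-\alpha)})$, which integrates to $O(L^{-3/2})$. \qed

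\subsection{Notation and three lemmas}

Constants $c,C>0$ depend only on the model and $\epsilon$. Set
\[
q=\lceil L^{\epsilon/50}\rceil,\qquad w=\sqrt q,\qquad h=\lceil wL/x\rceil,\qquad \Lambda=\frac{2\omega x^{k/2}e^{-x}}{\Gamma(k/2)L}.
\]
We must prove $\Lambda\E T\to1$. The scale $q$ will bound event counts and memory, and $h$ is a block length. Note that $r$ and $x^{-1/2}$ are $O(q^{-25})$, that $hr^2\sim2w$, and that $h=o(L)$.

An event is \emph{rare} if its probability is $O(e^{-cq})$. A quantity is \emph{negligible}, written $\negl$, if it is $O(e^{-x-L^c})$. An event is negligible if its $\PP$-probability is. Both bounds absorb powers of $L$, and $\negl=o(\Lambda)$.

We work on $[0,4L]$ and let the process start empty at any time $\le0$. All estimates are uniform in that time, so they also hold after a time shift. We take $L$ to be an integer and put
\[
W_n(\theta)=Y_\theta(n,n+L],\qquad \Q_{n,\theta}=\Q_{(n,n+L],\theta},\qquad n=0,\dots,3L.
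\]
For other $L$, use $\lfloor L\rfloor$ here; the comparison of $\ell$ with $W_n$ in (\ref{good}) absorbs the rounding. For every event $\cB$,
\begin{equation}\label{tilt}
\PP(W_n(\theta)>y,\ \cB)\le e^{-y}\,\Q_{n,\theta}(\cB).
\end{equation}

The next lemmas are proved in Appendices~\ref{app:mv}--\ref{app:rate}.

\begin{lemma}[Short intervals]\label{lem:short}
Let $\theta\in\cC$ with $r/2\le\|\theta\|\le2r$. Let $\Delta,\Delta_0\subset[0,4L]$ be intervals with integer endpoints, with $|\Delta|\le2h$ and $\Delta_0$ possibly empty. Outside an event of $\Q_{\Delta_0,\theta}$-probability $O(e^{-L^c})$,
\[
Y_\theta(\Delta)=\tfrac12\|\theta\|^2\big(|\Delta\cap\Delta_0|-|\Delta\setminus\Delta_0|\big)+O(w^{3/4}).
\]
\end{lemma}

\begin{lemma}[Reduction to small parameters]\label{lem:loc}
There are a set $B=\{\theta\in\cC:\|\theta\|\le C_0r\}$, with $C_0\ge3$ constant, and an event $\cG$ with the following properties.

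(a) $\cG^c$ is rare under each $\Q_{n,\theta}$ with $\theta\in B$.

(b) On $\cG$, uniformly for $\theta\in B$, $|n-n'|\le2h$ and $\tau\in[0,3L]$ with $|\tau-n|\le1$, we have $|\nabla W_n|\le CL^2$ and
\begin{equation}\label{good}
-\nabla^2W_n=L(J+o(1)),\qquad \nabla W_n-\nabla W_{n'}=o(\sqrt L),\qquad \ell_{\tau+L,\tau,\theta}=W_n(\theta)+o(1).
\end{equation}

(c) Let $\cG^*$ be the part of $\cG$ on which $W_n\le x+w$ on $B$ for all $n$. Then $\cG\setminus\cG^*$ is negligible. Outside a negligible event, if $\ell_{\tau+L,\tau,\theta}>x$ with $\tau\in[0,3L]$ and $\theta\in\Theta$, then $\theta\in B$ and $\cG^*$ holds.
\end{lemma}

Fix an $L^{-3}$-net of $B$ with at most $L^C$ points. For $b\in\{h,2h\}$, write
\[
M(\theta)=\max_{0\le n\le b}W_n(\theta),\qquad M=\max_{\theta\in B}M(\theta).
\]

\begin{lemma}[Rate along a ray]\label{lem:rate}
Let $1\le j\le k$. Uniformly for $v\in\cC$ with $\|v\|=1$ and for $x-2\le y\le x+2w$,
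\[
\int_{r/2}^{2r}\PP\big(M(sv)>y,\ \cG\big)\,s^{j-1}ds=(1+o(1))\frac bL\,r^je^{-y}+\negl .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm}}

Write $\E^*$ and $\PP^*$ for expectation and probability restricted to $\cG^*$.

\emph{Step 1: the level set is nearly a ball.} Work on $\cG^*\cap\{M>x-2\}$, and let $(\hat n,\hat\theta)$ attain $M$. By (\ref{good}), $W_n(\theta)\le W_{\hat n}(\theta)+o(\sqrt L)\|\theta-\hat\theta\|$ for $n\le b$. Since $B$ is convex, Taylor's formula gives
\begin{equation}\label{up}
M(\theta)\le M+o(1)-(1-o(1))\tfrac L2\|\theta-\hat\theta\|^2,\qquad\theta\in B.
\end{equation}
Taking $\theta=0$ shows $\|\hat\theta\|\le(1+o(1))r<C_0r$. Let $F$ be the face of $\cC$, possibly $\cC$ itself, whose relative interior contains $\hat\theta$. The gradient of $W_{\hat n}$ along $F$ vanishes at $\hat\theta$, so
\begin{equation}\label{low}
M(\theta)\ge M-(1+o(1))\tfrac L2\|\theta-\hat\theta\|^2,\qquad\theta\in F\cap B.
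\end{equation}
Taking $\theta=0$ again gives $\|\hat\theta\|\sim r$. For $y\ge x-2$, the level set $\{\theta\in B:M(\theta)>y\}$ lies within $2\sqrt{w/L}=o(r)$ of $\hat\theta$. In particular it lies in $\{r/2\le\|\theta\|\le2r\}$.

Let $D$ be a cone in a $j$-dimensional face of $\cC$. Normalize volume so that the unit ball in the span of that face has volume one. Let $\omega_D$ be the volume of the part of this ball in $D$, so that $\omega_\cC=\omega$. Let $V_D(y)$ be the volume of the part of the level set in $D$. Fubini's theorem, polar coordinates and Lemma~\ref{lem:rate} give
\begin{equation}\label{vol}
\E^*V_D(y)=(1+o(1))\,j\omega_D\frac bL\,r^je^{-y}+\negl .
\end{equation}

Put $R=\sqrt{2(M-y)_+/L}$. For a deterministic $\delta=o(1)$, we claim that on $\cG^*$
\begin{equation}\label{sand}
(1-o(1))V_\cC(y+\delta)\le R^k\le(1+o(1))V_\cC(y)+CV_D(y)+C\sum_F(w/L)^{(k-\dim F)/2}V_F(y).
\end{equation}
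Here $D$ is generated by the unit vectors of $\cC$ within $C\sqrt{w/x}$ of $\partial\cC$, and the sum runs over the proper nonzero faces. These two terms are absent in case (H).

The first inequality follows from (\ref{up}). For the second, use (\ref{low}) in three cases.
\begin{itemize}
\item If $\hat\theta$ is farther than $2\sqrt{w/L}$ from $\partial\cC$, the level set contains a ball of radius $(1-o(1))R$.
\item If $\hat\theta$ is interior but closer, the part of that ball in $\hat\theta+\cC$ lies in both the level set and $D$. It is a fraction $\omega$ of the ball.
\item If $\hat\theta$ is in the relative interior of a proper face $F$, the same argument within $F$ gives $R^{\dim F}\le CV_F(y)$. Also $R\le2\sqrt{w/L}$.
\end{itemize}
Since $\omega_D\to0$ and $w/L=o(r^2)$, (\ref{vol}) and (\ref{sand}) give, uniformly for $x-1\le y\le x+w$,
\begin{equation}\label{mom}
\E^*(M-y)_+^{k/2}=(1+o(1))\,\Gamma(k/2+1)\,b\Lambda e^{x-y}+\negl .
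\end{equation}

\emph{Step 2: one block.} Fix $|z|\le1$. Put $y=x+z+t$ in (\ref{mom}) and integrate against $t^{k/2-1}dt$ over $0<t<w-z$. Since $M\le x+w$ on $\cG^*$, the beta integral gives
\[
\E^*(M-x-z)_+^k/k!\sim b\Lambda e^{-z}.
\]
The function $t\mapsto\kappa^{-k}\sum_{i=0}^k(-1)^i\binom ki(t-i\kappa)_+^k/k!$ is the distribution function of a sum of $k$ independent uniforms on $[0,\kappa]$. It lies between $\mathbf 1_{t>k\kappa}$ and $\mathbf 1_{t>0}$. So for small fixed $z$ and $\kappa>0$,
\[
\PP^*(M>x+z+k\kappa)\le(1+o(1))\,b\Lambda e^{-z}\Big(\frac{1-e^{-\kappa}}\kappa\Big)^k\le\PP^*(M>x+z).
\]
As $z$ and $\kappa$ are arbitrarily small, $\PP^*(M>x+o(1))\sim b\Lambda$.

Let $\cA_j$ be the event that a window with left endpoint in $[jh,(j+1)h)$ raises an alarm. By Lemma~\ref{lem:loc}(b,c), whether or not the endpoints are restricted to integers,
\begin{equation}\label{block}
\PP(\cA_j)\sim h\Lambda,\qquad \PP(\cA_j\cup\cA_{j+1})\sim2h\Lambda,\qquad\text{uniformly in }j\ge0 .
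\end{equation}

\emph{Step 3: two blocks.} Let $g=\lceil2L/h\rceil$ and $\cB_j=\cA_j\cap\bigcup_{j-g\le i<j}\cA_i$, where $\cA_i$ is empty for $i<0$. We claim that $\PP(\cB_j)=o(h\Lambda)$. The term $i=j-1$ is $o(h\Lambda)$ by (\ref{block}) and inclusion--exclusion.

For the other terms, shift time so that $i=0$. Outside a negligible event, the two alarms force $W_n(\theta)>x-1$ and $W_{n'}(\theta')>x-1$ for some $n<h$, $n'\ge2h$ and net points $\theta,\theta'$. By Step~1 we may assume $r/2\le\|\theta\|\le2r$. Split according to $\cB=\{Y_\theta(n,n+h]>0\}$, which is determined before time $n'$. By (\ref{tilt}), each choice of $n,n',\theta,\theta'$ has probability at most
\[
e^{1-x}\big\{\Q_{n,\theta}(\cB^c)+\Q_{n',\theta'}(\cB)\big\}=e^{1-x}\big\{\Q_{n,\theta}(\cB^c)+\PP(\cB)\big\}.
\]
This is negligible by Lemma~\ref{lem:short}. There are at most $L^C$ choices, so the claim follows.

\emph{Step 4: the mean.} Let $\iota$ be the first $j$ for which $\cA_j$ occurs. Then $L+\iota h\le T\le L+(\iota+1)h$, and therefore
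\begin{equation}\label{first}
\PP(T>jh-L,\ \cA_j)-\PP(T>jh-4L,\ \cB_j)\le\PP(\iota=j)\le\PP(T>jh-L,\ \cA_j).
\end{equation}
Each joint probability pairs $\{T>s_j\}$, where $s_j=jh-L$ or $jh-4L$, with an event determined by the points after $s_j+L$. By the mixing bound (\ref{mix}) below, it factorizes up to an error $Ce^{-cL}\E[1+|X_{s_j}|;T>s_j]$.

Put $t_n=\E(T\wedge nh)$. By monotonicity, $h\sum_{j\le n}\PP(T>s_j)=t_n+O(L)$. By optional stopping, the vector $\mathbf n$ of expected counts up to $T\wedge nh$ satisfies $\mathbf n\le\mu t_n+A\mathbf n$. Hence $|\mathbf n|\le Ct_n$. Each point contributes a bounded geometric series to $\sum_j|X_{s_j}|$, so the errors for $j\le n$ total at most $Ce^{-cL}(t_n+L)$. Summing (\ref{first}) gives, uniformly in $n$,
\[
\PP(\iota\le n)=(1+o(1))\Lambda t_n+O(\Lambda L).
\]
Thus $t_n$ is bounded in $n$, and $\iota<\infty$ almost surely. Let $n\to\infty$. Since $\Lambda L\to0$, we obtain $\Lambda\E T\to1$. \qed

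\section{Cluster estimates for Hawkes processes}\label{app:cl}

We use the cluster representation \cite{ho}. Founders arrive at node $i$ as a Poisson process of rate $\mu_i$. A point at time $t$ and node $j$ has children at node $i$ at rate $A_{ij}\beta e^{-\beta(s-t)}$, $s>t$, independently of other points. Under $\Q_{\Delta,\theta}$, use the matrix in force at time $s$.

Fix a subcritical matrix $\bar A$ with all entries larger than those of $A$. By thinning \cite{bm}, a process with intensity at most $2\mu+\bar AX_{s-}$ embeds in the Hawkes process with parameters $(2\mu,\bar A)$. This covers every law used below.

The size of an $\bar A$-cluster has an exponential moment. Indeed, adding a generation transforms its log moment generating vector by $z\mapsto c\mathbf 1+\bar A(e^z-\mathbf 1)$. For small $c$, this map preserves the box $0\le z\le2c(\mathrm{Id}-\bar A)^{-1}\mathbf 1$. The duration of a cluster is at most the sum of its independent exponential delays, so it too has an exponential moment.

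Let $K$ be the largest of $|X_0|$ and the counts $N(n,n+1]$, $0\le n<4L$. Then
\begin{equation}\label{exp}
\E e^{cN(\Delta)}\le e^{C(1+|\Delta|)},\qquad \E e^{c|X_s|}\le C,\qquad \E e^{cK}\le CL .
\end{equation}
The first bound follows from the exponential formula for the Poisson process of clusters. The second follows by Jensen's inequality from $|X_s|\le\beta\sum_{n\ge0}e^{-\beta n}N(s-n-1,s-n]$. The third follows by summation.

Given the null history $\mathcal H_s$, the future children of past points arrive at rate $AX_se^{-\beta(t-s)}$. Their clusters reach beyond $s+L$ with probability at most $C|X_s|e^{-cL}$. Clusters founded after $s$ are independent of $\mathcal H_s$. So if $\cB$ is determined by the points after $s+L$,
\begin{equation}\label{mix}
|\PP(\cB\mid\mathcal H_s)-\PP(\cB)|\le C(1+|X_s|)e^{-cL}.
\end{equation}

\begin{lemma}[Additive functionals]\label{lem:add}
Suppose $|f_i|+|\nabla f_i|\le C(1+|X|)^2$ for $X\ge0$ and $0\le i\le d$. Put
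\[
\chi_n=\int_{(n,n+1]}\Big\{f_0(X_s)\,ds+\sum_{i\ge1}f_i(X_{s-})\,dN^i_s\Big\}.
\]
Let $p\le q$ be a positive integer. The following hold under any $\Q_{\Delta,\theta}$ with $\theta\in\cC$ and $\theta=O(r)$.

(a) There is a function $\chi_n^{(p)}$ of the clusters founded in $(n-p,n+1]$ with $|\chi_n^{(p)}|\le Cp^3$ and $\E|\chi_n-\chi_n^{(p)}|^2\le Ce^{-cp}$. Each moment of $\chi_n$ and $\chi_n^{(p)}$ is bounded uniformly.

(b) A sum $\Xi$ of $l\le4L$ consecutive $\chi_n$ has variance at most $Cql$. The probability that $|\Xi-\E\Xi|>p^4\sqrt l$ is at most $L^Ce^{-cp}$.

(c) For $n\ge q$, $\E\chi_n=\E_{\rm st}\chi_0+O(rq^3)$.
\end{lemma}

\begin{proof}
(a) Compute $\chi_n$ from the stated clusters alone, and replace the result by zero if its modulus exceeds $Cp^3$. Both variables are bounded by a constant times $(1+|X_n|+N(n,n+1])^3$, so (\ref{exp}) bounds their moments. Outside probability $Ce^{-cp}$, no older cluster reaches time $n-p/2$, and $|X_{n-p/2}|$, $|X_n|$ and $N(n,n+1]$ are at most $p$. The two variables then differ by at most $Cp^4e^{-\beta p/2}$. On the exceptional event use the Cauchy--Schwarz inequality.

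(b) The $\chi_n^{(p)}$ are $p$-dependent. Taking $p=q$ gives the variance bound. For the tail, split them into $p+1$ classes of independent terms. If $l\ge p$, Hoeffding's inequality shows that a class deviates by $p^3\sqrt l/4$ with probability at most $2e^{-cp}$. If $l<p$, the deterministic bound $Cp^3l$ suffices for large $p$, and for bounded $p$ the claim is trivial. Chebyshev's inequality handles $\sum(\chi_n-\chi_n^{(p)})$.

(c) The clusters founded after $n-q$ form a Hawkes process started empty. Its log-likelihood ratio against the null, up to time $n+1$, is $O(rq^3)$ unless some unit interval holds more than $q$ points. That exception is rare under both laws. Hence the two means of $\chi_n^{(q)}$ differ by $O(rq^3)$. Its null law is the same as in the stationary process. Now apply (a).
\end{proof}

\section{Expectation and variance of the log-likelihood ratio}\label{app:mv}

For $\theta\in\cC$ with $\theta=O(r)$, and $X\ge0$,
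\begin{equation}\label{u}
u_i\ge-\tfrac12,\qquad |u_i|\le Cr|X|,\qquad |\nabla_Xu_i|\le Cr .
\end{equation}
Indeed, in case (P) $u_i$ is linear and nonnegative, and in case (H) $|u_i|\le Cr$. So Lemma~\ref{lem:add} applies to $\chi_n=Y_\theta(n,n+1]/r$.

The compensator of $Y_\theta$ has rate $\sum_i\lambda_i\{(1+u_i)\log(1+u_i)-u_i\}$ while $A+\theta$ is in force, and $\sum_i\lambda_i\{\log(1+u_i)-u_i\}$ otherwise. These equal $\pm\frac12\sum_i\lambda_iu_i^2+O(\sum_i\lambda_i|u_i|^3)$. By Lemma~\ref{lem:add}(c),
\begin{equation}\label{drift}
\E Y_\theta(n,n+1]=\pm\tfrac12\|\theta\|^2+O(r^3q^3)\quad\text{for }n\ge q,
\end{equation}
and this mean is $O(r^2)$ for all $n$.

\begin{proof}[Proof of Lemma \ref{lem:short}]
By (\ref{drift}), the mean equals the stated main term up to $O(r^2q+r^3q^3h)=o(1)$. Apply Lemma~\ref{lem:add}(b) with $p=\lceil w^{1/16}\rceil$, noting that $r\sqrt h=O(\sqrt w)$.
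\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mv}]
The mean follows from (\ref{drift}). Write $Y_\theta=Y_\theta(0,L]$ and
\[
\dot Y=\frac d{ds}Y_{s\theta}\Big|_{s=1}=\sum_i\int_0^L\frac{u_i}{1+u_i}\big\{dN^i_t-(1+u_i)\lambda_i\,dt\big\}.
\]
This martingale integral has mean zero and variance $\E\int_0^L\sum_i\lambda_iu_i^2/(1+u_i)\,dt\sim L\|\theta\|^2$. Moreover,
\[
Y_\theta-\dot Y=\sum_i\int_0^L\Big\{\log(1+u_i)-\frac{u_i}{1+u_i}\Big\}dN^i_t
\]
is $r^2$ times a sum covered by Lemma~\ref{lem:add}. Its variance is $O(r^4qL)=o(Lr^2)$. Hence $\Var Y_\theta\sim\operatorname{Cov}(Y_\theta,\dot Y)\sim L\|\theta\|^2$.

Finally, differentiating $m(s\theta)=\E[Y_{s\theta}e^{Y_{s\theta}-Y_\theta}]$ at $s=1$ gives $\operatorname{Cov}(Y_\theta,\dot Y)$. Dominated convergence applies by (\ref{exp}), because $|\partial_sY_{s\theta}|\le C(|X_0|+N(0,L])$ for $|s-1|\le1/2$.
\end{proof}

\section{Reduction to small parameters}\label{app:loc}

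We prove Lemma~\ref{lem:loc}. By (\ref{exp}), outside null probability $e^{-cL}$ we have
\begin{equation}\label{count}
|X_0|+N(0,4L]\le CL .
\end{equation}

\emph{1) Strong concavity.} The statistic $\ell$ is concave in $\theta$ and vanishes at $0$, with
\begin{equation}\label{hess}
-z^\top\nabla^2\ell_{t,\tau,\theta}\,z=\sum_i\int_{(\tau,t]}\frac{(zX^\tau_{s-})_i^2}{(\mu+(A+\theta)X^\tau_{s-})_i^2}\,dN^i_s .
\end{equation}
Call $(n,n+1]$ \emph{quiet} if $|X_n|\le C_1$. Under (\ref{count}), $\sum_{n<4L}|X_n|\le CL$. So for large $C_1$, every window contains at least $L/3$ quiet intervals.

Choose an integer $n_0$ with $n_0\beta e^{-\beta}\ge C_1+1$. An \emph{$(i,j)$-pattern} is a quiet interval that holds $n_0$ points at node $j$, then one at node $i$, and nothing else. Given the past, a quiet interval is such a pattern with probability bounded below. Thus $\exp(c\,\#\text{quiet}-\#\text{patterns})$, counted from any integer time, is a supermartingale for small $c$. By Markov's inequality and a union bound, outside probability $e^{-cL}$ every window contains $cL$ patterns for each edge.

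Suppose $z_{ij}$ is an entry of $z$ of largest modulus. At the last point of an $(i,j)$-pattern we have $|(zX^\tau_{s-})_i|\ge|z_{ij}|$. For $|\theta|\le1$, the denominator in (\ref{hess}) is bounded there. Hence $-\nabla^2\ell\ge c_1LJ$ for such $\theta$, in every window. Patterns also have positive stationary probability, so $z^\top Jz=\E_{\rm st}\sum_i\int_0^1(zX_{s-})_i^2\lambda_i^{-2}dN^i_s>0$ for $z\ne0$.

Choose $C_0\ge3$ with $c_1C_0^2>8$. Suppose $\ell>0$ at some $\theta\in\Theta\setminus B$. By concavity, $\ell\ge0$ at $\theta'=C_0r\theta/\|\theta\|$. By strong concavity, $\ell\ge c_1LC_0^2r^2/8>2x$ at $\theta'/2\in B$.

\emph{2) Bursts.} We claim that for $y\ge x$ and $z\ge0$,
\begin{equation}\label{burst}
\PP\big(K\ge z,\ \ell_{t,\tau,\theta}>y\text{ for some }0\le\tau<t\le4L,\ \theta\in B\big)\le L^Ce^{-y-cz}+e^{-cL}.
\end{equation}
Under (\ref{count}), $|\nabla\ell|\le CL^2$. So we may take $\theta$ in the net, after lowering $y$ by one. Moving $\tau$ back to the latest point in $(0,\tau]$, or to $0$ if there is none, does not change $\ell$. So we may take $\tau$ among $CL$ stopping times.

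Fix such $\tau$ and $\theta$. Let $t^*$ be the first time at which $\ell_{t,\tau,\theta}\ge y-1$, capped at $4L$. Define a law $\PP'$ by multiplying the null intensities by $1+u_i(X^\tau_{s-})$ on $(\tau,t^*]$. It satisfies the domination of Appendix~\ref{app:cl}, and
\[
\log\frac{d\PP'}{d\PP}=\ell_{t^*,\tau,\theta}-\sum_i\int_\tau^{t^*}u_i(X^\tau_s)(AX_\tau)_i\,e^{-\beta(s-\tau)}ds=\ell_{t^*,\tau,\theta}+O(rK).
\]
The integral vanishes in case (P), and in case (H) we used $|u_i|\le Cr$. This choice of $\tau,\theta$ therefore contributes at most $e^{1-y}\E'[e^{CrK};K\ge z]\le CLe^{-y-cz}$, by (\ref{exp}). Summing proves (\ref{burst}).

Take $(y,z)=(2x,0)$. By part 1, alarms with $\theta\notin B$ are negligible. Then take $(y,z)=(x,q)$: alarms with $K>q$ are negligible too.

\emph{3) The event $\cG$.} If $K\le q$, then $|X_s|\le Cq$ and $|X_s-X^\tau_s|\le Cqe^{-\beta(s-\tau)}$ for $0\le\tau\le s\le4L$. By (\ref{u}), for $\theta\in B$,
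\begin{equation}\label{unit}
|Y_\theta(\Delta)|\le Crq^2\ \text{ if }|\Delta|\le1,\qquad |\ell_{t,\tau,\theta}-Y_\theta(\tau,t]|\le Crq^2 .
\end{equation}
So $K\le q$ already implies the last assertion of (\ref{good}). It also implies $|\nabla W_n|\le CLq^2\le CL^2$.

Let $\cG$ be the event that $K\le q$ and, for every interval $\Delta\subset[0,4L]$ with integer endpoints,
\[
|\nabla Y_0(\Delta)|+\big|\nabla^2Y_0(\Delta)+|\Delta|J\big|\le q^5\big(\sqrt{|\Delta|}+r|\Delta|\big).
\]
The derivatives are in $\theta$, at $0$. Their stationary null means are $0$ and $-|\Delta|J$. So (a) follows from (\ref{exp}) and Lemma~\ref{lem:add} with $p=q$.

On $\cG$ we have $u_i=O(rq)$, so $\nabla^2Y_\theta=(1+O(rq))\nabla^2Y_0$ as quadratic forms. This gives the first assertion of (\ref{good}). For $|\Delta|\le2h$ it also gives $|\nabla Y_\theta(\Delta)|\le Cq^5(\sqrt h+rh)=o(\sqrt L)$, which is the second. This proves (b).

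An alarm with $K\le q$ and $\theta\in B$ forces $W_n>x-1$ at a net point. By (\ref{tilt}) and (a), such alarms outside $\cG$ are negligible. Likewise $\PP(\cG\setminus\cG^*)\le L^Ce^{-x-w}$. This proves (c). \qed

\section{The local rate}\label{app:rate}

We prove Lemma~\ref{lem:rate}. We use the following Berry--Esseen bound \cite[Theorem~2.6]{cs}. If $S=\sum_nS_n$ is a finite sum of $q$-dependent variables and has variance $\sigma_S^2>0$, then
\begin{equation}\label{BE}
\sup_z\Big|\Pr(S-\E S\le\sigma_Sz)-\int_{-\infty}^z\phi\Big|\le75(10q+1)^2\sigma_S^{-3}\sum_n\E|S_n-\E S_n|^3 .
\end{equation}
Fix $\theta=sv$ with $r/2\le s\le2r$, and drop it from $Y$ and $W_n$. Unless marked otherwise, expectations are under $\Q=\Q_{0,\theta}$.

\emph{1) Separating the middle of the window from its ends.} We have
\[
M(\theta)=W_0+\zeta_0,\qquad \zeta_0=\max_{0\le n\le b}\{Y(L,L+n]-Y(0,n]\}.
\]
Put $a=20w$, and note that $bs^2\le(16+o(1))w$. By (\ref{tilt}) and Lemma~\ref{lem:short}, the event $\{M(\theta)>y,\ \zeta_0>a-1\}$ is negligible. So for either sign,
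\begin{equation}\label{cm}
\PP(M(\theta)>y,\ \cG)=\E\big[e^{-W_0};\ W_0+\zeta_0>y,\ \zeta_0\le a\pm1,\ \cG\big]+\negl .
\end{equation}
The integrand is at most $e^{a+1-y}$, and $a=o(q)$. Rare events therefore contribute negligibly.

Let $N'$ consist of the clusters founded after $L-q$, and let $Y'$ be (\ref{Y}) computed from $N'$. With $\chi_n=Y(n,n+1]/r$, define
\[
U=Y(0,b],\qquad S=r\sum_{n=b+q}^{L-q-1}\chi_n^{(q)},\qquad Z_n=Y'(L,L+n]-Y(0,n],\qquad \zeta=\max_{0\le n\le b}Z_n .
\]
The sum $S$ uses only clusters founded in $(b,L-q]$, so it is independent of $(U,\zeta)$.

Outside a rare event,
\[
W_0=U+S+o(1),\qquad \zeta_0=\zeta+o(1),\qquad |U|\le q^5 .
\]
The first relation follows from Lemma~\ref{lem:add}(a), with (\ref{unit}) for the $2q$ omitted terms. The second holds when $K\le q$ and no cluster founded before $L-q$ reaches $L-q/2$. The third follows from (\ref{drift}) and Lemma~\ref{lem:add}(b).

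Let $\psi(z)=\E[e^{z-S};S>z]$, and condition on $(U,\zeta)$. Use the minus sign in (\ref{cm}) for an upper bound and the plus sign for a lower bound. Both bounds have the form
\begin{equation}\label{split}
(1+o(1))\,e^{-y}\,\E\big[e^\zeta\psi(y'-U-\zeta);\ \zeta\le a,\ |U|\le q^5\big]+\negl,\qquad y'=y+o(1).
\end{equation}

\emph{2) The global term.} By (\ref{drift}) and Lemma~\ref{lem:add}, $W_0-S$ has mean $O(w)$ and variance $O(qw)$. So $\E S=m(\theta)+O(w)$, and $\sigma_S^2\sim Ls^2$ by Lemma~\ref{lem:mv}. The right side of (\ref{BE}) is $O(q^2Lr^3/\sigma_S^3)=O(q^2r/\sigma_S)$.

The function $t\mapsto e^{z-t}\mathbf 1_{t>z}$ has integral $1$ and total variation $2$, and $\phi$ is Lipschitz. Hence, for $z=y+O(q^5)$,
\begin{equation}\label{psi}
\psi(z)=\frac1{\sigma_S}\Big\{\phi\Big(\frac{y-m(\theta)}{\sigma_S}\Big)+O(q^{-20})\Big\}.
\end{equation}
If $|m(\theta)-x|>q^5\sqrt x$, we use instead $\psi(z)\le e^{-q}+\Q(|S-z|\le q)=O(e^{-cq})$, from Lemma~\ref{lem:add}(a,b). In that case (\ref{split}) is negligible.

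\emph{3) The local term.} Under $\Q$, the process $N$ up to time $b$ is independent of $N'$. The former follows $A+\theta$ on $(0,b]$, and the latter follows $A$ on $(L,L+b]$. Let $\tilde\Q$ be the law of this pair with the two matrices exchanged on these intervals. Reveal $N$ up to $n$ and $N'$ up to $L+n$. In this filtration, $e^{Z_n}$ is exactly the density process of $\tilde\Q$ with respect to $\Q$.

Stop when $Z_n$ first exceeds $z\ge0$. By (\ref{unit}), the overshoot is $O(rq^2)$ outside a $\tilde\Q$-rare event. Optional stopping gives $e^z\Q(\zeta>z)\le1$ and, uniformly in $z$,
\[
e^z\Q(\zeta>z)=\tilde\E[e^{-\text{overshoot}};\ \zeta>z]=\tilde\Q(\zeta>z)+o(1).
\]
Apply Lemma~\ref{lem:short} to $N$ and, after a time shift, to $N'$. With $\tilde\Q$-probability tending to one, $Z_n=ns^2+o(w)$ for all $n\le b$, and so $\zeta=bs^2+o(w)$. Since $w/2\le bs^2<a$,
\begin{equation}\label{edge}
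\E[e^\zeta;\ \zeta\le a]=\int_0^ae^z\Q(\zeta>z)\,dz+O(1)=\tilde\E(\zeta\wedge a)+o(w)\sim bs^2 .
\end{equation}
Imposing $|U|\le q^5$ changes the left side by $O(e^{a-cq})=o(1)$.

\emph{4) Integration along the ray.} Only the range $|m(sv)-x|\le q^5\sqrt x$ remains. There, (\ref{split})--(\ref{edge}) give
\[
\PP(M(sv)>y,\ \cG)=(1+o(1))\frac{bs^2e^{-y}}{\sigma_S}\Big\{\phi\Big(\frac{y-m(sv)}{\sigma_S}\Big)+O(q^{-20})\Big\}+\negl .
\]
By Lemma~\ref{lem:mv}, $m(sv)$ increases from $(1+o(1))x/4$ to $(4+o(1))x$ on $[r/2,2r]$. On the remaining range, $s\sim r$, $\sigma_S\sim\sqrt{2x}$ and $dm/ds\sim Lr$, uniformly. Multiply by $s^{j-1}$ and change the variable from $s$ to $m$. The normal density integrates to $1+o(1)$ by dominated convergence, and the error term integrates to $O(q^{-15})$. The result is $(1+o(1))(b/L)r^je^{-y}+\negl$. \qed

\end{document}
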